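# On Learning All Strongly Bounded Equal Matrix Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Takada showed that a strongly bounded equal matrix language can be learned in polynomial time with a teacher when its Parikh set is a single linear set. We treat the whole family, with no bound on the alphabet, the number of linear sets, or the number of periods. We show that (1) yes/no questions on inclusion in both directions suffice to find a smallest description of any such language, in expected time polynomial in the alphabet size, the size of that description, and the length of the strings needed to distinguish it; (2) one direction does not suffice; and (3) if the questions must be explicit unions of linear sets rather than equal matrix grammars, polynomial-time learning is impossible unless the polynomial hierarchy collapses.

## 1 Introduction

A *strongly bounded equal matrix language* (SBEML) is a subset of $a_1^*\cdots a_k^*$ generated by an equal matrix grammar (EMG). Takada [16] proved that the 1-linear SBEMLs are learnable in polynomial time with an *ideal teacher*. This teacher answers whether $L\subseteq L(G)$ and eventually supplies a representative sample of the unknown language $L$.

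In [17], he identified every semilinear set by subset and superset queries, but not in polynomial time. His polynomial bounds cover linear sets, and certain subfamilies in fixed dimension. Abe [1] and Kopczyński and To [10] obtained PAC learners in fixed dimension. More recent exact learners handle unions of boxes in fixed dimension [12] and unions of intersecting affine modules in dimension one [6].

Let $s$ be the size of a smallest description of $L$ as a union of linear sets, whose periods may be linearly dependent. We prove the following.

- Given $N\ge k,s$, a learner asking only yes/no inclusion questions finds, in time polynomial in $N$, a description of size at most $s$ that is correct on all strings of length at most $N$. It identifies $L$ exactly in expected time polynomial in $k$, $s$, and the length of the strings that distinguish $L$ from the other languages of size at most $s$.
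- With only the question $L\subseteq L(G)$, the first task needs exponentially many questions, even if a representative sample is supplied. The whole family is nevertheless PAC learnable in polynomial time with this question alone.
- With the questions of [17], which are explicit unions of linear sets, no polynomial-time learner exists for the whole family unless the polynomial hierarchy collapses.

Sections 2 and 3 define the model and the dimension $d$ of a language. Section 4 states the negative results. In Section 5, we show that questions of polynomial size make the teacher carry out nondeterministic computations of length $N^{O(d)}$. In Section 6, we show that such computations suffice for learning. Thus the power of the teacher grows with the dimension at the same rate as the difficulty of the task. Section 7 returns to the picture languages of [16].

## 2 Preliminaries

The learner knows the ordered alphabet $\{a_1,\dots,a_k\}$. We identify $a_1^{x_1}\cdots a_k^{x_k}$ with $x\in\mathbb N^k$. Its *length* is $|x|=\sum_i x_i$. We write $\|x\|$ for the maximum norm and $e_i$ for the unit vectors.

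The nonterminals of an EMG of order $r$ are disjoint $r$-tuples $(A_1,\dots,A_r)$. An initial rule has the form $S\to w_1A_1\cdots w_rA_r$. Every other rule rewrites all components at once, as $[A_i\to w_iB_i]_{i\le r}$ or as $[A_i\to w_i]_{i\le r}$. The terminal strings $w_i$ are written out in full.

The *linear set* $Q(c,P)$ consists of the constant $c\in\mathbb N^k$ plus all sums of periods from the finite set $P\subseteq\mathbb N^k$. It is *simple* if $P$ is linearly independent. By Siromoney's theorem [14], the SBEMLs are exactly the finite unions of linear sets. The unknown language is assumed nonempty.

**Definition** A *description* is a finite list of pairs $(c,P)$, and denotes the union of the sets $Q(c,P)$. Its *size* is the sum of $1+|v|$ over all listed constants and periods $v$. Let $s(L)$ be the least size of a description of $L$. Let $m(L)$ be the least $m$ such that no $L'\ne L$ with $s(L')\le s(L)$ agrees with $L$ on all strings of length at most $m$.

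The number $m(L)$ is finite. It plays the role of the maximum length of examples in [16, Theorem 6.2]: any set of labelled examples that singles out $L$ among the languages of size at most $s(L)$ has maximum length at least $m(L)$.

**Definition** For an EMG $G$, a *superset question* asks whether $L\subseteq L(G)$, and a *subset question* asks whether $L(G)\subseteq L$. An *inclusion teacher* answers both by yes or no, and gives no examples.

The time for writing a question is charged to the learner. The parameter $N$ is always at least 2.

## 3 Automata and Dimension

An *automaton* is a finite directed graph with an initial state, some final states, and edges labelled by vectors of $\mathbb N^k$. It generates the sums of labels along paths from the initial state to a final state. Its size is the number of states plus the sum of $1+|p|$ over all edge labels $p$.

An automaton is converted into an EMG of order $k$ in polynomial time. States become nonterminals, an edge from $A$ to $B$ labelled $p$ becomes $[A_i\to a_i^{p_i}B_i]_{i\le k}$, and final states receive erasing rules. We therefore pose questions as automata. Conversely, counting letters turns any EMG for an SBEML into an automaton of linear size.

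**Definition** The *dimension* $d(L)$ is the largest rank of a period set in a description of $L$. The language is *$N$-generated* if $k\le N$ and it has a description, however long, whose constants and periods all have length at most $N$.

The dimension is independent of the description, since $L$ has $\Theta(T^{d(L)})$ elements of length at most $T$. If $N\ge k,s(L)$, then $L$ is $N$-generated.

**Lemma 3.1** *Let $k\le N$ and $d\ge1$. If a description has size at most $N$ and its period sets have rank at most $d$, then its elements of length at most $N$ can be listed in $N^{O(d)}$ steps.*

*Proof.* In each linear set, a point is determined by at most $d$ suitable coordinates. So the set has at most $(N+1)^d$ points of length at most $N$. They are reached from the constant by adding periods without exceeding length $N$. □

*Remark* Passing to simple sets can cost exponentially much, whatever the notation for numbers. The linear set $L=Q(0,\{2e_i,3e_i: i\le k\})$ has size $O(k)$, but needs at least $(4/3)^k$ simple sets.

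To see this, let $Q(c,P)\subseteq L$ be simple and let $C$ be the support of $c$. No vector of $L$ has an entry 1, so a period with all entries at most 1 is supported in $C$. There are at most $|C|$ such periods. For $S\supseteq C$, the set therefore contains at most $(T+1)^{|C|}(T/2+1)^{|S|-|C|}$ of the $(T-1)^{|S|}$ points of $L$ with support $S$ and entries at most $T$. As $T\to\infty$, these proportions sum over $S$ to at most $(3/2)^k$, while a cover needs the total $2^k$.

## 4 Learnabilities with Weaker Teachers

First we show that both directions are needed. The adversary argument is of the kind used by Angluin [2].

**Theorem 4.1** *Consider the task of finding, with probability at least $1/2$, a grammar that agrees with $L$ up to length $k$, where $s(L)=O(k^2)$. It needs $2^{\Omega(k)}$ questions if only subset questions are allowed. The same holds for superset questions, even with counterexamples, and even if the learner is given a subset of $L$ containing all vectors $c$ and $c+p$ of a description of size $O(k^2)$.*

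*Proof.* Choose $z\in\{0,1\}^k$ with $|z|\ge4$ uniformly at random. For subset questions take $L=\{z\}$. The default answer to a nonempty set is no, and it is wrong for at most one $z$.

For superset questions take $L=\mathbb N^k\setminus\{z\}$. This is a union of linear sets of the forms $\{x_i=0\}$, $\{x_i\ge1\}$ and $\{x_i\ge2\}$, whose vectors $c$ and $c+p$ have length at most 3. Supply all vectors of length at most 3. The default answer to $H$ is yes if $H\supseteq\mathbb N^k$. Otherwise it is no, with a fixed counterexample $x\notin H$. This too is wrong for at most one $z$.

In either case, once its random bits are fixed, a learner with $t$ questions succeeds for at most $t+1$ values of $z$. □

Call a learner *flat* if all its inclusion questions are descriptions. It may write their numbers in binary.

**Theorem 4.2** *Suppose that a flat randomized learner, given $N\ge k,s(L)$, outputs in time polynomial in $N$ and with probability at least $1/2$ a description that agrees with $L$ up to length $N$. Then $\Sigma_3^p\subseteq \mathrm{BPP}^{\Sigma_2^p}$, and the polynomial hierarchy collapses.*

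The proof is given in the Appendix. Cutting off a learner at twice its expected time gives the following consequence for the model of [17].

**Corollary 4.3** *Unless the polynomial hierarchy collapses, no flat learner finds a description of every semilinear set in expected time polynomial in $k$ and the least description size, unary or binary.*

## 5 Computing with Superset Questions

The idea of using a teacher as a computational oracle is due to Bshouty et al. [4], who obtained an NP oracle from questions about circuits. Coding by residues goes back to Stockmeyer and Meyer [15]. Haase and Hofman [7] proved that inclusion between Parikh sets of automata is coNEXP-complete over unbounded alphabets. Their reduction constructs both sides of the inclusion. Here one side is unknown, and its dimension may be much smaller than its size.

**Lemma 5.1** *Let $L$ be $N$-generated. Given $N$, superset questions find in polynomial time the dimension $d$ and a set $I$ of $d$ coordinates with the following property. The projection of $L$ on $I$ contains a set $c+P\mathbb N^d$, where $P$ is a nonsingular nonnegative matrix and $c$ and the columns of $P$ have length at most $N$.*

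*Proof.* Fix a description showing that $L$ is $N$-generated. Call a set $J$ of coordinates *free* if the periods of one of its linear sets, restricted to $J$, have rank $|J|$. We need a largest free set.

Put $K=2N^k$ and $z_i=K^i$. From the smallest primes, form $N^2$ pairwise coprime squarefree numbers $M_j\ge K^{k+1}$. Only primes of polynomial magnitude are needed. Let
$$J_j(x)=\{i: x_i\equiv z_i \pmod{M_j}\}.$$

For $x\in L$, the set $J_j(x)$ is free. Suppose not, and let $x\in Q(c,P)$. Cramer's rule gives a nonzero integer vector $w$, supported on $J_j(x)$ and orthogonal to $P$, with $\|w\|\le N^{k-1}$. Then $M_j$ divides $w\cdot z-w\cdot c$. This number is a nonzero polynomial in $K$ with coefficients of absolute value at most $K/2$. Hence it is nonzero and of absolute value less than $K^{k+1}$, a contradiction.

Conversely, let $J$ be free. A determinant witnessing this has absolute value at most $N^k<2^{N^2}$, so it is coprime to some $M_j$. Then $J\subseteq J_j(x)$ for some $x\in L$.

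The set $\{x:|J_j(x)\cap J|<r\}$ has an automaton of polynomial size. It writes the coordinates in order and counts $|J|-r+1$ disagreements in $J$, guessing for each a prime factor of $M_j$ and a wrong residue. So one question decides whether some $x\in L$ has $|J_j(x)\cap J|\ge r$.

With $J=\{1,\dots,k\}$, the largest $r$ attained for some $j$ is $d$. Fix this $j$ and $r$, and delete elements of $J$ as long as such an $x$ exists. The remaining set is the required $I$. □

**Lemma 5.2** *Fix a nondeterministic Turing machine $\mathcal M$ and a constant $a$. Let $L$ be $N$-generated, of dimension $d\ge1$. Given $N$ and an input $w$ of length at most $N^a$ on which $\mathcal M$ runs for at most $N^{ad}$ steps, superset questions decide without error whether $\mathcal M$ accepts $w$. The expected time is bounded by a polynomial in $N$ that does not depend on $d$.*

*Proof.* Find $I$ by Lemma 5.1. The learner does not know $c$ or $P$. We construct an automaton $H$ such that $\mathcal M$ accepts $w$ if and only if $L\not\subseteq H$.

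Suppose first that $d<56$. Cook's theorem reduces acceptance to satisfiability of a 3-CNF formula of polynomial size. Fix $i\in I$, and give the variables distinct primes greater than $N$. A vector $x$ makes a variable true if its prime divides $x_i$. Let $H$ be the set of vectors falsifying the formula. It is given by polynomially many residue classes modulo products of three primes. On $L$, the values of $x_i$ include an infinite progression with difference between 1 and $N$. Hence every assignment occurs in $L$, as required.

Now let $d\ge56$. Let $h$ be the largest even number with $8(h+1)\le d$. Then $h\ge6$ and $d<12h$. Put
$$\beta=N^b,\qquad B=\beta^2,\qquad T=\beta^{h/2},\qquad \eta=h/B,$$
where $b$ is a sufficiently large constant depending only on $\mathcal M$ and $a$. In particular, $\beta\ge8$, $\eta\le1/(8N^2)$, $B^h>N^d$ and $T\ge N^{bd/24}$.

By the usual tableau construction, acceptance is equivalent to the existence of a tiling of a $T\times T$ square. The tiles, and the rules for adjacent tiles, depend only on $\mathcal M$. The first row is prescribed: it consists of $|w|+2$ tiles computed from $w$, the last one repeated. The first tile of the last row is also prescribed. Number the tiles from 1, and the squares row by row from 0 to $T^2-1$.

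*Addresses.* An *address* is a vector $q\in\{0,\dots,B-1\}^h$. A *word* is a vector in $\{0,\dots,\beta-1\}^h$, also read as a number less than $T^2$. Splitting each digit in two identifies an address with a pair of words.

In $\mathbb Z^{h+1}$, with unit vectors $e_0,\dots,e_h$ and with $e_{h+1}=0$, let $A_q$ have the columns
$$u_0=B^2e_0+Be_1,\qquad u_i=q_ie_0+B^2e_i+Be_{i+1}\quad(1\le i\le h).$$
For all real vectors $\lambda$,
$$\|A_q\lambda-B^2\lambda\|\le\eta B^2\|\lambda\|. \tag{1}$$
Put $\Lambda_q=A_q\mathbb Z^{h+1}$ and
$$\nu(q)=B^{h+2}+\sum_{i=1}^h q_i(-B)^{h-i}.$$
Modulo $\Lambda_q$ we have $Be_i\equiv\phi_ie_0$, where $\phi_1=-B^2$ and $\phi_{i+1}=-B\phi_i-q_i$. Since $\phi_{h+1}=-\nu(q)$, we obtain
$$\nu(q)e_0\in\Lambda_q,\qquad B\mathbb Z^{h+1}\subseteq\mathbb Ze_0+\Lambda_q. \tag{2}$$

By Horner's rule and induction, $\nu$ maps the addresses bijectively onto $B^h$ consecutive integers within distance $B^h$ of $B^{h+2}$. Thus $B^h<\nu(q)<2\nu(q')$ for all $q,q'$.

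Ingham's theorem [9] implies that, for large $Y$, the interval $(Y,Y+Y^{2/3}]$ contains at least $Y^{2/3}/(2\ln Y)$ primes. As $B^h\ge(B^{h+2})^{3/4}$, a fraction $\Omega(1/(h\log B))$ of the addresses have $\nu(q)$ prime. Call these addresses *prime*. There are at least $T^2$ of them. The learner finds one, $q^*$, by random sampling and deterministic primality testing.

*Storage.* Say that $y\in\mathbb N^{h+1}$ *holds* the word $v$ at $q$ if $y=r+A_q\lambda$, where $\lambda$ has positive integer entries, $\|r\|\le3B^2/4$, and
$$v_i=\lfloor r_i/B\rfloor \bmod\beta\qquad(1\le i\le h).$$
Choose eight disjoint *blocks* of $h+1$ coordinates in $I$. Call $x$ *central* if $x_i\ge2B^2$ and $x_j<2N^2x_i$ for all $i,j\in I$.

Every block $y$ of a central vector holds some word at every address. Indeed, let $\mu=A_q^{-1}y$. By (1), $B^2\|\mu\|\le2\|y\|$, and
$$B^2\mu_i\ge y_i-2\eta\|y\|\ge y_i/2\ge B^2.$$
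Rounding $\mu$ gives a positive integer vector $\lambda$, with remainder of norm at most $(1+\eta)B^2/2$.

Moreover, if $y\equiv r\pmod{\Lambda_q}$ and $\|r\|\le B^2/8$, then $r$ is the only possible remainder. This is because, by (1), nonzero vectors of $\Lambda_q$ have norm greater than $7B^2/8$.

*The question.* A *record* consists of four words: a square number, a tile, and two words forming an address called its *pointer*. It is *blank* if its tile is 0. For addresses $q,q'$ and records $\rho,\rho'$, call $(q,\rho,q',\rho')$ *faulty* if one of the following conditions fails.

1. If $q=q'$, then $\rho=\rho'$.
2. If $q=q^*$, then $\rho$ is nonblank with number 0.
3. If $\rho$ is nonblank with number $j<T^2-1$ and pointer $q'$, then $\rho'$ is nonblank with number $j+1$.
4. If $\rho$ is nonblank, its tile is permitted on its square. If $\rho'$ is also nonblank and the two squares are adjacent, their tiles fit.

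Let $H$ contain all noncentral vectors. Let it also contain every vector whose first four blocks hold $\rho$ at $q$ and whose last four hold $\rho'$ at $q'$, for some faulty quadruple.

The noncentral vectors form a union of polynomially many linear sets of polynomial size. Faulty quadruples are recognized by a finite-state machine of polynomial size that reads their twelve words in parallel, digit by digit. It only tests equalities, adds 1 or $\beta^{h/2}$, compares digits with fixed values, and looks up tiles.

Replace each transition on the $i$th digits by edges that add $r_ie_i+u_i$ in every block, one edge for each choice of eight admissible integers $r_i$. Follow these edges by loops that add $u_i$ in one block. This is possible because $u_i$ depends only on the $i$th digit of the relevant address. The labels are nonnegative because $|r_i|<B^2$. Treat $i=0$ in the same way, without reading a digit, and add loops for the coordinates outside the blocks. This gives an automaton for $H$ of size $N^{O(b)}$.

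*Correctness.* Suppose $x\notin H$. Then $x$ is central. At every address, choose a record held by its first four blocks and a record held by its last four. By condition 1 the two choices agree. By conditions 2 and 3, the pointers from $q^*$ lead through nonblank records numbered $0,\dots,T^2-1$. By condition 4 these form a tiling.

Conversely, suppose a tiling exists. Store it as a linked list at $T^2$ distinct prime addresses, starting at $q^*$. Put the all-zero record at every other address. No quadruple taken from this table is faulty.

Fix a block, and let $v(q)$ be the word it should hold at $q$. By (2), $B\cdot(0,v(q))\equiv\xi_qe_0\pmod{\Lambda_q}$ for an integer $\xi_q$, where we take $\xi_q=0$ off the list. Let $\Delta=|\det P|\le N^d$. Each $\nu(q)$ on the list is coprime to $\Delta$ and to every other $\nu(q')$. The Chinese remainder theorem therefore gives a multiple $\xi$ of $\Delta$ with $\xi\equiv\xi_q\pmod{\nu(q)}$ for all $q$.

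Let $z\in\Delta\mathbb Z^d\subseteq P\mathbb Z^d$ have the corresponding vector $\xi e_0$ in each block, and zero elsewhere. Consider
$$c+z+tP\mathbf 1,$$
where $t$ is a large multiple of $B\prod_q\nu(q)$. This vector lies in $c+P\mathbb N^d$, so it is the projection of some $x\in L$. The entries of $P\mathbf 1$ lie between 1 and $N^2$, so $x$ is central.

By (2), each block of $x$ is congruent modulo $\Lambda_q$ to the corresponding block of $c$ plus $B\cdot(0,v(q))$. This remainder has norm at most $B\beta\le B^2/8$. Since $\|c\|<B$, the block holds $v(q)$ and no other word at $q$. Hence $x\in L\setminus H$. □

This already gives a result for the whole family using only the question of [16].

**Theorem 5.3** *Given $N\ge k,s(L)$ and unlabelled samples from any distribution on strings of length at most $N$, superset questions suffice to find a description of size at most $s(L)$ whose error is at most $\varepsilon$ with probability at least $1-\delta$. The expected time is polynomial in $N$, $1/\varepsilon$ and $\log(1/\delta)$.*

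*Proof.* There are $2^{\mathrm{poly}(N)}$ descriptions of size at most $N$. By Occam's razor [3], it suffices to fit a sample of polynomial size. Label each sampled $x$ by asking whether $L\subseteq\bigcup_i\{y:y_i\ne x_i\}$.

If $d(L)=0$, list the positive points. Otherwise, increase $N$ to at least the sample size. Lemmas 3.1 and 5.2 allow a prefix search for a smallest consistent description with period sets of rank at most $d(L)$. □

## 6 Learning SBEMLs with an Inclusion Teacher

We first learn up to a given length, as in Watanabe's bounded learning [20]. The learner repeatedly discards a noticeable fraction of the remaining candidates, as in [4]. That polynomially many subset and superset queries suffice is known for DNF formulas [11]. Here we must also compute the questions.

Fix $N\ge k,s(L)$, and let $d=d(L)$. Let $X$ be the set of vectors of length at most $N$, and write $[H]=H\cap X$.

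**Lemma 6.1** *Given an automaton $H$, one can decide each of $[L]\subseteq H$ and $[H]\subseteq L$, and find a counterexample when it fails, in deterministic time polynomial in $N$ and the size of $H$.*

*Proof.* Ask whether $L\subseteq H\cup(\mathbb N^k\setminus X)$. If not, determine a counterexample coordinate by coordinate. At step $i$, add $\{x:x_i\ne n\}$ to the right side, choosing $n\le N$ so that the answer remains no.

For the other inclusion, first eliminate edges labelled 0. Let $H(x,q)$ consist of the vectors $x+y\in X$, where $y$ is the sum along a path from state $q$ to a final state. A length counter gives it an automaton of polynomial size. If $H(x,q)\not\subseteq L$, then either $q$ is final and $x\notin L$, or $H(x+p,q')\not\subseteq L$ for some edge from $q$ to $q'$ labelled $p$. Starting from 0 and the initial state, we reach a counterexample within $N$ moves. □

Let $g(H)$ denote the element of $[H]\setminus L$ so found.

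**Definition** A *candidate* is a description of size at most $N$ whose period sets have rank at most $d$.

We code candidates by binary strings of one length $\ell=\mathrm{poly}(N)$. The learner represents a set $V$ of candidates $D$ by polynomially many constraints. These have the forms $x\in D$, $x\notin D$ and $[D]\subseteq H$, where $x\in X$ and $H$ is a union of polynomially many candidates. For $d\ge1$, Lemma 3.1 decides membership in $V$ in $N^{O(d)}$ steps.

The next lemma is the isolation method of Valiant and Vazirani [19]. Put $\kappa=8(\ell+1)$.

**Lemma 6.2** *Let $d\ge1$ and $V\neq\emptyset$. In expected polynomial time, the learner can make a trial that draws at most one member of $V$, each member being drawn with probability between $1/(\kappa|V|)$ and $1/|V|$.*

*Proof.* Choose $j\in\{1,\dots,\ell+1\}$ and an affine map $\mathbb F_2^\ell\to\mathbb F_2^j$ uniformly at random. Using Lemma 5.2 and prefix search, find the first and last members of $V$ mapped to 0. If they exist and coincide, draw that member.

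Fix $j$ and $D\in V$, and condition on $D$ being mapped to 0. The map is three-wise independent. So the number $Y$ of other members mapped to 0 has mean $\mu=(|V|-1)2^{-j}$ and second moment at most $\mu+\mu^2$. Hence
$$1-\mu\le\Pr[Y=0]\le1/(1+\mu).$$
For every $j$, the probability of drawing $D$ is at most $2^{-j}/(1+\mu)\le1/|V|$. For the $j$ with $2|V|\le2^j<4|V|$, it is at least $1/(8|V|)$. □

Put $t=4\kappa(N^2+3)$. The learner is shown in Figure 1. The search in step 3 is carried out by Lemma 5.2.

> **Procedure FIT**
>
> **Input:** A bound $N$.
>
> **Output:** A description of size at most $N$, or failure.
>
> Find $d$. **If** $d=0$, list the at most $N$ elements of $L$ by Lemma 6.1 and return the list.
>
> Let $V$ be the set of all candidates. **Repeat** $64t\ell$ times:
>
> 1. Make $t$ independent trials. Let $H_1$ be the union of the drawn candidates, and $H_0$ the union of the drawn $D$ with $[D]\subseteq L$.
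> 2. For each drawn $D$ with $[D]\not\subseteq L$, delete the members of $V$ containing $g(D)$.
> 3. **If** $[L]\subseteq H_0$, return a smallest candidate $D$ with $[D]=[H_0]$. **Else** find $x\in[L]\setminus H_0$ and delete the members not containing $x$.
> 4. **If** $[L]\subseteq H_1$, delete the members $D$ with $[D]\not\subseteq H_1$. **Else** find $x\in[L]\setminus H_1$ and delete the members not containing $x$.
>
> Report failure.

Figure 1: The learner FIT

A smallest description of $L$ is a candidate and is never deleted.

**Lemma 6.3** *With probability at least $1/2$, a round either returns or deletes at least $|V|/(8t)$ members.*

*Proof.* Throughout, $V$ denotes the set at the start of the round. A fixed set of at least $|V|/4$ members is missed by all trials with probability at most $e^{-N^2-3}$. Also $|X|\le e^{N^2}$. Hence, for any fixed $U\subseteq V$, the following holds with probability at least $19/20$:

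(∗) Every $x\in X$ lying in at least $|V|/4$ members of $U$ lies in a drawn member of $U$.

Let $V_0$ consist of the members with $[D]\subseteq L$. Among the others, let $V_1$ consist of those for which $g(D)$ lies in at least $|V|/(8t)$ members of $V$. Let $V_2$ be the rest. One of three cases holds.

*Case $|V_0|\ge|V|/2$.* Assume (∗) for $V_0$. If step 3 does not return, its vector $x$ lies in fewer than $|V|/4$ members of $V_0$. So more than $|V|/4$ members are deleted.

*Case $|V_1|\ge|V|/4$.* With probability at least $19/20$, a member of $V_1$ is drawn. Then step 2 deletes enough members.

*Case $|V_2|\ge|V|/4$.* For $D\in V_2$, Lemma 6.2 gives $\Pr[g(D)\in H_1]\le1/8$. By Markov's inequality, with probability at least $3/4$, at least half the members of $V_2$ satisfy $[D]\not\subseteq H_1$. Assume this and (∗) for $V$. Then step 4 excludes at least $|V|/8$ members in its first branch, and more than $3|V|/4$ in its second. □

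**Theorem 6.4** *There is a learner with an inclusion teacher that, given $N\geq k$, runs in time polynomial in $N$. For every SBEML $L$ with $s(L)\le N$, it either reports failure, with probability at most $2^{-N}$, or returns a description of size at most $s(L)$ that agrees with $L$ on all strings of length at most $N$.*

*Proof.* The case $d=0$ is immediate. When step 3 returns, $[H_0]=[L]$, so the output is as stated.

There are fewer than $8t\ell$ rounds that delete a fraction $1/(8t)$ of $V$, because $2^\ell e^{-\ell}<1$. By Lemma 6.3, the expected number of rounds needed is at most $16t\ell$. Thus FIT fails with probability at most $1/4$.

Stop FIT after four times the polynomial bound on its expected time. It still succeeds with probability at least $1/2$. Make $N$ independent runs. The same clock bounds the time when $N<s(L)$, and in that case too we discard any output of size greater than $N$. □

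**Theorem 6.5** *There is a learner that, given an inclusion teacher for any SBEML $L$ and no bound on its size, halts with probability 1 and outputs a smallest description of $L$, and hence an EMG for $L$. It never halts with a wrong answer. Its expected total time is polynomial in $k$, $s(L)$ and $m(L)$.*

*Proof.* Apply Theorem 6.4 to the successive powers of two $N\ge k$. Test each returned description by one subset question and one superset question. Halt when both answers are yes.

The final description denotes $L$ and has size at most $N$. Thus $N\ge s(L)$, and its size is $s(L)$ by Theorem 6.4.

Once $N\ge s(L),m(L)$, every returned description denotes $L$, by the definition of $m(L)$. Each such stage fails with probability at most $2^{-N}$. The expected time is therefore polynomial. □

*Remark* Once $N\ge s(L)$, every counterexample to a conjecture is longer than $N$. If the final test is replaced by an equivalence query, the expected time is therefore polynomial in $k$, $s(L)$ and the length of the longest counterexample. This is the usual criterion for exact learning of infinite languages.

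For languages of large dimension, size can even be measured by arbitrary EMGs.

**Corollary 6.6** *Fix $\varepsilon>0$. Let $d(L)\ge\varepsilon k$, and let $L$ have an automaton of size $n$. Given $N\ge k,n^3$, an automaton of size at most $n$ that agrees with $L$ up to length $N$ can be learned in time polynomial in $N$, with failure probability at most $2^{-N}$.*

*Proof.* Deleting simple cycles shortens any accepting path to at most $n^2$ edges without changing its set of states. So $L$ is a union of linear sets with constants of length at most $n^3$ and periods of length at most $n$. Thus $L$ is $N$-generated.

Take automata of size at most $N$ as candidates. Their elements in $X$ can be listed in $N^{O(k)}=N^{O(d)}$ steps. This replaces Lemma 3.1, and the rest of the proof is unchanged. □

## 7 An Application to Picture Languages

In [16, Section 7], a polygon with $k$ sides is written as $u_1^{n_1}\cdots u_k^{n_k}$, where the $u_i$ stand for unit lines. A single concept is a linear set, and a mixed concept is a finite union of linear sets. The learner of [16] applies only to single concepts.

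By Theorem 6.4, an inclusion teacher suffices to learn any mixed concept correctly for all polygons up to a given perimeter. The time is polynomial in that perimeter, the number of sides, and the size of the concept.

## 8 Concluding Remarks

Polynomial-time learning with a teacher extends from 1-linear SBEMLs to all SBEMLs, and no representative sample is needed. Theorems 4.1 and 4.2 explain why the learner asks in both directions, and why its questions are general EMGs although its answers are descriptions.

The learner is randomized, its polynomial has large degree, and its questions are expensive to answer. Sizes are measured with strings written out. We do not bound $m(L)$ by a polynomial in $s(L)$. For linear sets no such parameter is needed [17]. Whether it can be removed from Theorem 6.5 remains open.

## Appendix: Proof of Theorem 4.2

Let $\varphi(a,u,z)$ be a circuit with $a,u,z\in\{0,1\}^n$. Call $a$ a *good key* if $\forall u\,\exists z\,\varphi(a,u,z)$. Deciding whether a good key exists is $\Sigma_3^p$-complete. By padding, we may assume that $n$ is large and that $\varphi$ has at most $n$ internal gates.

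We construct a language that has a small description if a good key exists, and from any small description of which a good key can be extracted. The use of a disperser for such a purpose follows Umans [18]. Ours rests on the standard character estimate for two independent sources; compare [5].

### A disperser

Let $t=16n$, and let $F$ be a field of prime order $A$ with $t<A\le2t$. Identify $F^{4n}$ linearly with the field of order $A^{4n}$. An oracle in $\Sigma_2^p$ suffices to construct this field. For $y\in F^t$ put
$$\sigma(y)=\Big(\sum_{i=1}^t i^jy_i\Big)_{0\le j<4n}.$$
Let $E(y)\in\{0,1\}^n$ record which of the first $n$ coordinates of $\sigma(y)^2$ are nonzero.

**Lemma A.1** *Let $Y_1,Y_2\subseteq F^t$ be supported on disjoint sets $S_1,S_2$ of at least $4n$ positions each. If $|Y_1||Y_2|>A^{t-2n}$, then $E(y_0+Y_1+Y_2)=\{0,1\}^n$ for every $y_0\in F^t$.*

*Proof.* By the Vandermonde determinant, $\sigma$ maps $F^{S_i}$ onto $F^{4n}$. Hence $U=\sigma(y_0+Y_1)$ and $V=\sigma(Y_2)$ satisfy $|U||V|>A^{6n}$.

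For a nontrivial additive character $\chi$, the matrix $(\chi(2uv))_{u,v}$ has orthogonal rows. Therefore
$$\Big|\sum_{u\in U,\,v\in V}\chi\big((u+v)^2\big)\Big|\le\sqrt{A^{4n}|U||V|}.$$
By Fourier inversion, any prescribed value of the first $n$ coordinates of $(u+v)^2$ occurs for at least $A^{-n}|U||V|-\sqrt{A^{4n}|U||V|}>0$ pairs. □

### The language

Take a circuit of polynomial size and fan-in two that computes $\varphi(a,E(y),z)$. Each $y_i$ is given by bits and read modulo $A$. We form a network whose nodes have the following *states*.

- *Position node* $i$, for $i\le t$, has the states $F\cup\{\bot\}$.
- *Key node* $l$, for $l\le n$, has the states 0 and 1.
- There are $t$ copies of the circuit. Every gate of every copy, including its input gates, is a node. Its state consists of its incoming bits and a *label* in $F\cup\{\bot\}$. An output gate has only states with result 1.

A state assigns a value to each incident edge. The wires of each copy are edges carrying bits. Each input gate for $a$ or $y$ is joined to its key node or position node by an edge carrying the relevant bit, with $\bot$ read as 0. Finally, each gate of copy $i$ is joined to position node $i$ by a further edge. The gate assigns its label to this edge, and the position node assigns its state. Orient all edges arbitrarily.

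Our $k=\mathrm{poly}(n)$ coordinates are of three kinds:

- *position coordinates*, with unit vectors $e_{i,\alpha}$ for $i\le t$ and $\alpha\in F$;
- *tag coordinates*, with unit vectors $f_{i,l,\delta}$ for $i\le t$, $l\le n$ and $\delta\in\{0,1\}$;
- *check coordinates*, one for each node and one for each pair of an edge and a possible value.

Tag and check coordinates are called *auxiliary*. The *occupancy* of position $i$ is the sum of its position coordinates.

Each state has a 0/1 *state vector*, with a 1 at its node. For an outgoing edge, it has a 1 at the assigned value. For an incoming edge, it has a 1 at every other value. In addition, state $\alpha\ne\bot$ of position node $i$ includes $e_{i,\alpha}$, and state $\delta$ of key node $l$ includes $\sum_if_{i,l,\delta}$. The following is immediate.

(†) Suppose a sum of state vectors has all check coordinates at most 1. Then each node is used at most once, and the check coordinates determine which nodes are used. If both ends of an edge are used, they assign it the same value. If exactly one is used, the check coordinates determine the value it assigns.

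Let $G_j$ be the linear set with constant 0 whose periods are the vectors $f_{i,l,\delta}$ with $i\ne j$, and all state vectors except those for states $\alpha\ne\bot$ of position node $j$. Let $O$ consist of the vectors with some occupancy at least 2. Let $W$ consist of the $A^t$ vectors whose occupancies and auxiliary coordinates all equal 1. Define
$$L=W\cup O\cup G_1\cup\dots\cup G_t.$$
Given $\varphi$, membership in $L$ is in NP, with vectors written in binary.

**Lemma A.2** *If a good key $a$ exists, then $s(L)$ is bounded by a polynomial in $n$.*

*Proof.* The sets $O$ and $G_j$ have descriptions of polynomial size. Let $Q_a$ be the linear set whose constant has a 1 exactly at the check coordinates and the tags $f_{i,l,a_l}$, and whose periods are $e_{i,\alpha}+\sum_lf_{i,l,1-a_l}$. Then $W\subseteq Q_a$. It suffices to prove $Q_a\subseteq L$.

A vector $x\in Q_a\setminus(W\cup O)$ has an empty position $j$. Give the position nodes the states shown by $x$, using $\bot$ at empty positions. Give the key nodes the states $a_l$. Since $a$ is good, all gates have states that agree on every edge. The sum of these state vectors is 1 at every check coordinate. Adding $f_{i,l,1-a_l}$ for all $l$ and all occupied $i$ gives $x$. Hence $x\in G_j$. □

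### Extracting a key

Let $b$ be a 0/1 vector on the auxiliary coordinates. Say that $(b,i)$ *yields* $a$ if some sum of periods of some $G_j$ has auxiliary part $b$ and uses every gate of copy $i$, with $a$ at the key inputs of that copy.

A pair yields at most one key. If key node $l$ is unused, then (†) determines $a_l$. Otherwise $a_l$ is the state of that node. Suppose this state is $\delta$ in a sum for $G_j$, and $\delta'$ in another sum. The second sum shows that $b$ is 1 at $f_{j,l,\delta'}$. In the first, only key node $l$ can contribute there. So $\delta=\delta'$.

An NP oracle finds the yielded key when there is one.

**Lemma A.3** *Let a description $H$ agree with $L$ up to length $2k$, and list $R$ vectors in all, where $2^{t+1}R^2<A^{2n}$. Then, for some period $p$ of $H$ and some $i$, the pair $(\mathbf 1-p_{\rm aux},i)$ yields a good key.*

*Proof.* Some linear set $Q(c,P)$ of $H$ contains at least $A^t/R$ points of $W$. Write each as $c$ plus a sum of periods. The summands occupy disjoint sets of positions.

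A vector occupying more than $2n$ positions is a summand of at most $A^{t-2n}$ points of $W$. Hence at least $A^t/(2R)$ of our points have no such summand. For each of them, choose a summand $p\in P$ that occupies a position. Divide the other periods into two groups, occupying sets $S_1,S_2$ of at least $4n$ positions each. This is possible because $c+p$ leaves at least $12n$ positions empty.

At least $A^t/(2^{t+1}R^2)>A^{t-2n}$ points give the same $p,S_1,S_2$. Let $X_1,X_2$ be the sets of group sums arising from these points. Let $Y_1,Y_2\subseteq F^t$ be the corresponding sets of values at the occupied positions, extended by zeros. Then $|Y_1||Y_2|>A^{t-2n}$. Since $|Y_2|\le A^{t-4n}$, the set $Y_1$ is not constant at some position $i\in S_1$.

Take any $x_1\in X_1$ and $x_2\in X_2$. The vector $c+p+x_1+x_2$ lies in $H$ and has length at most $2k$, so it lies in $L$. All its occupancies are 1, so it lies in $W$. Thus
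$$x=c+x_1+x_2$$
has auxiliary part $b=\mathbf 1-p_{\rm aux}$, independently of $x_1$ and $x_2$. This vector also lies in $H$, and hence in $L$. It has an empty position and is not in $O$, so it lies in some $G_j$. Fix a representation of each such $x$.

By (†), all these representations use the same nodes. Position node $i$ is used, and its state varies. If a gate of copy $i$ were unused, its label edge would determine that state from $b$. So all gates of copy $i$ are used, and they form an accepting computation. Its key is always the key $a$ yielded by $(b,i)$.

At occupied positions, copy $i$ reads the values shown by $x$. At an empty position, it reads 0 if the position node is used, and a value determined by $b$ otherwise. Its input $y$ therefore ranges over $y_0+Y_1+Y_2$ for a fixed $y_0$. By Lemma A.1, $E(y)$ takes every value $u$. Hence $a$ is good. □

### The simulation

Huynh [8] proved that if one semilinear set is not contained in another, their difference contains a vector whose bit length is polynomial in the binary lengths of their descriptions.

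Run the supposed flat learner under its polynomial time bound, with a polynomial $N$ exceeding both $2k$ and the bound of Lemma A.2. Answer each question by searching for a counterexample within Huynh's bound. Membership in $L$ and in the questioned set is in NP, so a $\Sigma_2^p$ oracle performs this search. If a good key exists, all answers are correct.

For every period $p$ of the output and every $i$, find the key yielded by $(\mathbf 1-p_{\rm aux},i)$, if any. Test with the oracle whether it is good, and accept if one is.

If there is no good key, we never accept. If there is one, then with probability at least $1/2$ the output agrees with $L$ up to length $N$. Its number $R$ of vectors is polynomial in $n$, and $A>16n$, so Lemma A.3 applies for large $n$ and we accept.

Thus $\Sigma_3^p\subseteq\mathrm{BPP}^{\Sigma_2^p}$. The theorem that $\mathrm{NP}\subseteq\mathrm{BPP}$ implies $\mathrm{PH}\subseteq\mathrm{BPP}$ [13] holds relative to every oracle. Hence $\mathrm{PH}\subseteq\mathrm{BPP}^{\Sigma_2^p}\subseteq\Sigma_4^p$. □
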